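# Ordering-Based Causal Discovery up to the Exact Threshold of Noise Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

The CaPS criterion of Xu et al. finds a leaf of a Gaussian additive noise model when the noise variances are sorted, or when the causal effects are strong relative to the spread of the variances. We determine how large this spread can be, for smooth models with arbitrary noise laws and arbitrary, possibly non-additive, mechanisms. Suppose that all edges have strength at least $\alpha$, that the edges of the transitive reduction have strength at least $\beta\ge\alpha$, and that the Fisher informations of the noises differ by a factor of at most $\kappa$. The graph is identifiable for $\kappa<\kappa^*$ and is not identifiable for $\kappa>\kappa^*$, where

$$\kappa^*=\max\Big\{1+\beta^2,\ \min\Big\{\frac1{(1-\alpha^2\beta^2)_+},\ \frac{1+\beta^2}{(1-\alpha^4)_+}\Big\}\Big\}.$$

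CaPS and the later greedy rules that compare noise levels can fail as soon as $\kappa>1+\beta^2$. We attain $\kappa^*$ by screening the candidate leaves before comparing them. In particular, if all edges have strength at least one, the noise levels need no restriction.

## 1 Introduction

Causal discovery seeks the directed acyclic graph (DAG) behind a joint distribution. Many graphs can produce the same distribution, so every method needs an assumption. One can restrict the shape of the mechanisms and of the noise [2, 3, 5], or the relative sizes of the noises [6, 7, 8]. The second kind of assumption does not require knowing which relations are linear.

Ordering-based methods use such an assumption to remove one node at a time. CaPS [1] removes the node with the largest expected second derivative of the log-density. Its main theorem says that, under additive Gaussian noise, this node is a leaf if the variances are non-decreasing or the causal effects are not weak. The authors leave the relaxation of these conditions as an open direction.

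If the causal effects have strength at least $\beta$, the second condition tolerates a ratio of about $1+\beta^2$ between noise variances. Greedy rules based on conditional variance, entropy or Fisher information stop at the same value (Proposition 1). This paper determines when $1+\beta^2$ is a limit of the problem and when it is only a limit of the rules. The answer depends on the strength $\alpha$ of the weakest edge, as Table 1 shows.

**Table 1.** Largest tolerable ratio of noise levels.

| $(\alpha,\beta)$ | $(0.5,0.5)$ | $(0.9,0.9)$ | $(0.99,0.99)$ | $(1,1)$ | $(0,2)$ | $(0.9,2)$ |
|---|---|---|---|---|---|---|
| CaPS | 1.25 | 1.81 | 1.98 | 2 | 5 | 5 |
| This paper (optimal) | 1.25 | 2.91 | 25.4 | $\infty$ | 5 | 14.5 |

Our criterion treats each node as if it were a leaf and computes the strengths that its incoming edges would then have. A non-leaf that misleads CaPS often displays an edge weaker than $\alpha$, and can be discarded for that reason.

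**Contributions.** 1) A screened leaf criterion is proved correct without Gaussianity, additivity or faithfulness. It contains the CaPS criterion as the case $\alpha=0$ (Theorem 1). 2) The criterion recovers the whole graph below $\kappa^*$, and no method can always find even one leaf above $\kappa^*$. For $\beta\le1$ the threshold is also exact within additive noise models (Theorem 2). 3) Among rules that remain correct on all models with sorted noise levels, the best threshold is $1+\beta^2$ for $\alpha<1$ and is infinite for $\alpha\ge1$ (Theorem 3). All results concern the population distribution.

## 2 Related Work

**Causal discovery for SEMs.** Linear non-Gaussian structural equation models (SEMs) are identifiable [2]. So are nonlinear additive noise models, outside exceptional families [3, 4, 5]. Gaussian models that mix linear and nonlinear additive components are in general identifiable only up to an equivalence class [11].

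Equal noise variances restore identifiability [6, 8], and equality can be relaxed to inequalities between conditional variances [7, 9, 10, 12]. Park and Kim [9] note that two linear Gaussian variables are ordered correctly by their variances, whatever the noise, if the edge weight exceeds one in absolute value. In the negative direction, Daskalakis et al. [13, Appendix E.1] give a three-node example in which nearly equal variances do not suffice when the edges are weak.

**Ordering-based causal discovery.** LISTEN [7] finds leaves from the precision matrix. SCORE [14] and NoGAM [15] use the score function and rely on nonlinearity. CaPS [1] covers mixed relations. Later work combines its criterion with Schur complements [16], or uses conditional entropy [17] and discrete measures of randomness [18]. The closest recent work is FiCS [19], which selects sources by conditional Fisher information and allows non-Gaussian additive noise. It assumes a positive ordering margin at each step. Our criterion can succeed where these comparisons point to the wrong node.

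Several ingredients are borrowed. Lemma 1 is the chain rule for Fisher information, whose Gaussian case is used in [1]. Looking at the last child of a node is a device from [5, 6]. The positivity in Lemma 2(b) parallels the parent completion theorem of [19]. The reversible log-gamma pair in Appendix A.4 belongs to the exceptional families of [3, 4], and the densities in Appendix A.3 are of the classical Sarmanov type. To our knowledge, the screening step, the threshold and the six-node extremal models are new.

## 3 Preliminaries

### 3.1 Structural Equation Model

Let $\mathcal G$ be a DAG on $\{1,\dots,d\}$, with parent sets $pa(i)$ and child sets $ch(i)$. A *model* on $\mathcal G$ is a factorization into conditional densities,

$$p(x)=\prod_{i=1}^d p_i(x_i\mid x_{pa(i)}),\qquad x\in\mathbb R^d .$$

Throughout, each $p_i$ is positive, is jointly $C^1$, and depends on every one of its parents. The first partial derivatives of $\log p_i$ are square integrable under $p$. We write $X\sim p$.

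Define the *noise information* of a node $i$, and for $j\ne i$ the *parent score* and the *strength*, by

$$\tau_i=\mathbb E[(\partial_i\log p_i)^2],\qquad \mathcal P_{ij}=\mathbb E[(\partial_j\log p_i)^2],\qquad b_{ij}=\sqrt{\mathcal P_{ij}/\tau_i}.$$

Then $\tau_i>0$, and $\mathcal P_{ij}>0$ exactly when $j\to i$ is an edge.

In an additive noise model (ANM), $X_i=f_i(X_{pa(i)})+\epsilon_i$ with independent noises. There $\tau_i$ is the Fisher information of $\epsilon_i$, and independence gives

$$b_{ij}^2=\mathbb E[(\partial_jf_i)^2].$$

Thus $b_{ij}^2$ is the average squared causal effect of [1], and for a linear mechanism $b_{ij}$ is the absolute edge weight. For Gaussian noise, $\tau_i=1/\sigma_i^2$ and $\mathcal P_{ij}$ is the parent score of [1].

An edge $j\to i$ is a *shortcut* if there is another directed path from $j$ to $i$. Otherwise it is a *Hasse edge*. For $\beta>0$, $0\le\alpha\le\beta$ and $1\le\kappa<\infty$, let $\mathcal M(\alpha,\beta,\kappa)$ be the class of models in which

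- every edge has strength at least $\alpha$;
- every Hasse edge has strength at least $\beta$;
- $\max_i\tau_i\le\kappa\min_i\tau_i$.

### 3.2 Topological Ordering

**Definition.** A topological ordering places each parent before its children, and a leaf is a node without children. Integrating out a leaf deletes its factor and changes no other $\tau_i$ or $b_{ij}$. It also changes no directed path between the remaining nodes. Hence $\mathcal M(\alpha,\beta,\kappa)$ is closed under removal of leaves.

**Estimation.** Let $s=\nabla\log p$ and $J_j=\mathbb E[s_j(X)^2]$. Whenever integration by parts is valid, $J_j=-\mathbb E[\partial_js_j(X)]$. So CaPS selects a minimizer of $J_j$.

**Lemma 1.** *For every node $j$, $\ J_j=\tau_j+\sum_{i\in ch(j)}\mathcal P_{ij}$.*

The proof is in Appendix A.1. In this notation the two sufficient conditions of [1] take the following form.

- **(C1)** Sorted noise: $\tau_j\ge\tau_i$ for every edge $j\to i$.
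- **(C2)** Non-weak effects: $\sum_{i\in ch(j)}\mathcal P_{ij}>\max_k\tau_k-\tau_j$ for every non-leaf $j$.

Equality is allowed in (C2) in [1]. We exclude it because it permits a tie between a leaf and a non-leaf, as happens in the Gaussian example of Appendix A.4.

## 4 Causal Discovery with Screened Leaves

We first show where the existing rules stop. We then give the new criterion, the property of parent scores behind it, and the resulting algorithm.

### 4.1 Leaf Nodes Discrimination

For a Gaussian vector, conditional variance, conditional entropy and inverse conditional Fisher information rank the nodes identically. The leaf-first rules of [1, 7, 10, 16, 17] then begin with a minimizer of $J_j$. The source-first rules of [8, 9, 10, 19] begin with a minimizer of $\operatorname{Var}X_j$.

**Proposition 1.** *If $\kappa>1+\beta^2$, each of these two choices is wrong on some linear Gaussian model in $\mathcal M(\beta,\beta,\kappa)$.*

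*Proof.* Take the chain $1\to2\to3$ with weights $\beta$ and noise variances $(\kappa,\kappa,1)$. Then $J_1=(1+\beta^2)/\kappa<1=J_3$, so the only leaf is not selected.

Next let $M=\max\{1,\beta\}$, and take $X_1=\epsilon_1$, $X_2=MX_1+\epsilon_2$ and $X_3=\beta(X_2-MX_1)+\epsilon_3$, with noise variances $(\kappa,1,1)$. Then $\operatorname{Var}X_3=1+\beta^2<\operatorname{Var}X_1$, so the only source is not selected. ∎

To go further, define for $k\ne j$ the *apparent parent score*

$$Q_{jk}=\mathbb E\big[\operatorname{Var}(s_k(X)\mid X_{-j})\big],$$

where $X_{-j}$ omits coordinate $j$. Call a node $j$ **$\alpha$-admissible** if

$$Q_{jk}=0\quad\text{or}\quad Q_{jk}\ge\alpha^2J_j\qquad\text{for every }k\ne j. \tag{1}$$

This property depends only on $p$ and $\alpha$.

Call a child $c$ of $j$ *terminal* if $j$ and $c$ have no common child. Every non-leaf has a terminal child, for example its last child in a topological ordering. Let $\tau_*$ be the smallest noise information of a leaf.

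**Assumption 1 (Sufficient conditions for identifiability).** Every edge has strength at least $\alpha\ge0$. Each non-leaf $j$ satisfies at least one of the following conditions, and the choice may vary with $j$.

*(a) Separation from a leaf.* $\ \sum_{i\in ch(j)}\mathcal P_{ij}>\tau_*-\tau_j$.

*(b) Separation from a child.* $\ \alpha^2\big(\tau_j+\sum_{i\in ch(j)}\mathcal P_{ij}\big)\ge\tau_c$ for some terminal child $c$ of $j$.

Condition (C2) implies (a). So does (C1), since $j$ then has a descendant leaf $l$ with $\tau_l\le\tau_j$. Condition (b) is new, and it involves only $j$ and its children.

**Theorem 1.** *Under Assumption 1, $\alpha$-admissible nodes exist, and*

$$j\in\operatorname*{arg\,min}_{k\ \alpha\text{-admissible}}J_k\quad\Longrightarrow\quad j\text{ is a leaf and }pa(j)=\{k:Q_{jk}>0\}.$$

*Proof.* We use Lemma 2 below. A leaf $l$ has $J_l=\tau_l$ and $Q_{lk}=\mathcal P_{lk}=b_{lk}^2J_l$. Hence every leaf is admissible, and its parents are as stated. In particular, a minimizer $j$ satisfies $J_j\le\tau_*$.

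Suppose that this $j$ is not a leaf. Under (a), Lemma 1 gives $J_j>\tau_*$, a contradiction. Under (b), Lemmas 1 and 2 give $0<Q_{jc}<\tau_c\le\alpha^2J_j$, which contradicts (1). ∎

For $\alpha=0$ every node is admissible, and Theorem 1 is the CaPS theorem without Gaussianity or additivity. Moreover, all minimizers of $J$ are leaves exactly when (a) holds at every non-leaf. So for any valid lower bound $\alpha$, the screened rule succeeds whenever the unscreened rule does.

### 4.2 Apparent Parent Score

When differentiation under the integral is valid, $\mathbb E[s_k\mid X_{-j}]$ is the $k$-th score of the marginal law of $X_{-j}$. Then $Q_{jk}$ is the decrease in $J_k$ caused by deleting the variable $j$. CaPS computes this difference and uses it as the parent score $\mathcal P_{jk}$. The next lemma shows that the two rows agree exactly when $j$ is a leaf, and it bounds one of the spurious entries otherwise.

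**Lemma 2.** *(a) If $l$ is a leaf, then $Q_{lk}=\mathcal P_{lk}$ for all $k\neq l$.*

*(b) If $c$ is a terminal child of $j$, then $0<Q_{jc}<\tau_c$.*

The proof is in Appendix A.2. By part (b), a non-leaf $j$ that is treated as a leaf acquires the false parent $c$. The apparent strength of this edge is less than $\sqrt{\tau_c/J_j}$, whatever the mechanisms are.

### 4.3 Ordering and Parent Selection

**Algorithm 1.** *Input:* a density $p$ and a number $\alpha$. *Output:* an ordering $\pi$ and parent sets.

1. Set $S\leftarrow\{1,\dots,d\}$ and $\pi\leftarrow[\,]$.
2. Compute $J$ and $Q$ for the marginal law of $X_S$.
3. Among the nodes of $S$ that satisfy (1), choose a node $l$ with the smallest $J_l$.
4. Set $pa(l)\leftarrow\{k\in S\setminus\{l\}:Q_{lk}>0\}$, $\pi\leftarrow[l,\pi]$ and $S\leftarrow S\setminus\{l\}$.
5. Return to step 2 until $S$ is empty.

The algorithm returns $\mathcal G$ if Assumption 1 holds at every stage.

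It also tolerates small errors. Suppose that the estimates $\hat J,\hat Q$ have entrywise error at most $\delta$. Accept $j$ if each $\hat Q_{jk}$ is at most $\delta$ or at least $\alpha^2\hat J_j-(1+\alpha^2)\delta$. Every admissible node is accepted. An inadmissible node, with $0<Q_{jk}<\alpha^2J_j$, is rejected once $2\delta<Q_{jk}$ and $2(1+\alpha^2)\delta<\alpha^2J_j-Q_{jk}$. For a fixed model and small enough $\delta$, the selected node $l$ is therefore a population minimizer, and $\{k:\hat Q_{lk}>\delta\}$ is its parent set.

### 4.4 Computational Complexity

A stage with $r$ nodes uses the score of $X_S$ and the scores of at most $r$ marginals with one variable deleted. The algorithm thus needs $\mathcal O(d^2)$ score estimates, compared with $\mathcal O(d)$ for CaPS. It needs no search over subsets and no bound on the degrees.

## 5 Limits of Identifiability

### 5.1 The Exact Threshold

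With $z_+=\max\{z,0\}$ and $1/0=\infty$, put

$$\kappa^*(\alpha,\beta)=\max\Big\{1+\beta^2,\ \min\Big\{\frac1{(1-\alpha^2\beta^2)_+},\ \frac{1+\beta^2}{(1-\alpha^4)_+}\Big\}\Big\}.$$

**Theorem 2.**

1. *If $\kappa<\kappa^*$, Algorithm 1 returns the graph of every model in $\mathcal M(\alpha,\beta,\kappa)$, in every dimension. It does not use $\beta$ or $\kappa$.*
2. *If $\kappa>\kappa^*$, the class $\mathcal M(\alpha,\beta,\kappa)$ contains two six-node models with the same density and no common leaf.*
3. *If $\beta\le1$, the two models in part 2 can be taken to be ANMs with log-concave noise. If $\alpha\le\min\{\beta,\beta^2\}/(1+\beta^2)$, they can be taken to be linear Gaussian, and they exist already at $\kappa=\kappa^*=1+\beta^2$.*

*Proof of part 1.* The class is closed under removal of leaves, so it suffices to verify Assumption 1. Suppose that a non-leaf $j$ violates both (a) and (b). Put $m=\min_i\tau_i$. Let $h$ and $c$ be the first and last children of $j$ in a topological ordering. The child $c$ is terminal, so the two violations give

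$$J_j\le\tau_*\le\kappa m,\qquad \tau_c>\alpha^2J_j. \tag{2}$$

The edge $j\to h$ is a Hasse edge, because a longer path to $h$ would start with an earlier child. By Lemma 1,

$$J_j\ge\tau_j+\beta^2\tau_h\ge(1+\beta^2)m,$$

and so $\kappa\ge1+\beta^2$.

If $h=c$, then $J_j\ge m+\beta^2\tau_c\ge m+\alpha^2\beta^2J_j$. This forces $\alpha\beta<1$, and (2) gives $\kappa\ge1/(1-\alpha^2\beta^2)$.

If $h\ne c$, then $J_j\ge(1+\beta^2)m+\alpha^2\tau_c\ge(1+\beta^2)m+\alpha^4J_j$. This forces $\alpha<1$, and (2) gives $\kappa\ge(1+\beta^2)/(1-\alpha^4)$.

In both cases $\kappa\ge\kappa^*$, a contradiction. ∎

Parts 2 and 3 are proved in Appendices A.3 and A.4. Adding isolated nodes extends the failure of graph identifiability to every $d\ge6$.

**Corollary 1.**

1. *The CaPS threshold $1+\beta^2$ is optimal if and only if $\alpha^2(1+\beta^2)\le1$.*
2. *If all edges have strength at least $\beta$, the exact threshold is $\max\{1+\beta^2,\,1/(1-\beta^4)_+\}$, both for general models and for ANMs. It exceeds $1+\beta^2$ exactly when $\beta^2>(\sqrt5-1)/2$.*
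3. *Within the class of models whose edges all have strength at least one, the graph is identifiable with no condition on the noise levels.*

*Proof.* The inequality $1/(1-\alpha^2\beta^2)_+\le1+\beta^2$ is equivalent to $\alpha^2(1+\beta^2)\le1$. If it fails, then $\alpha>0$ and both terms of the minimum exceed $1+\beta^2$. This proves part 1. For the other parts, take $\alpha=\beta$ and $\alpha=\beta=1$ in Theorem 2. ∎

### 5.2 Beyond a Known Lower Bound

Algorithm 1 needs a valid $\alpha$. One may ask for a single rule that improves on $1+\beta^2$ and still handles all models with sorted noise, however weak their edges. Such a rule exists exactly when $\alpha\ge1$.

**Theorem 3.**

1. *Minimize $J$ over the $1$-admissible nodes, or over all nodes if there are none. This rule returns a leaf if (C1) holds, if (C2) holds, or if all edges have strength at least one.*
2. *Let $\alpha<1$ and $\kappa>1+\beta^2$. Some model in $\mathcal M(\alpha,\beta,\kappa)$ has the same density as a model satisfying (C1), and the two have no common leaf.*

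*Proof of part 1.* In each of the three cases, Lemma 1 gives $J_j>\tau_c$ for every edge $j\to c$. By Lemma 2(b), no non-leaf is $1$-admissible. So the rule is correct whenever a $1$-admissible node exists. In the third case every leaf is such a node. In the first two cases the fallback is correct by Theorem 1 with $\alpha=0$. ∎

Part 2 is proved in Appendix A.5. If $\kappa<1+\beta^2$, then (C2) holds throughout $\mathcal M(0,\beta,\kappa)$, since every non-leaf has a Hasse edge leaving it. Among rules that are correct under (C1), the parameter-free rule of part 1 therefore has the best possible threshold for every pair $(\alpha,\beta)$.

## 6 Conclusion

Screening by apparent parent scores extends the CaPS criterion to general smooth models and takes it to the exact identifiability threshold. The earlier bound $1+\beta^2$ is optimal when $\alpha^2(1+\beta^2)\le1$ and can be exceeded otherwise. No bound is needed once $\alpha\ge1$.

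Two directions remain open. (1) For $\beta>1$ and $\beta/(1+\beta^2)<\alpha<1$, our extremal models are non-additive, so ANMs may have a larger threshold in that range. (2) We prove stability under small errors but give no finite-sample rates. These would require quantitative smoothness assumptions.

## Appendix A: Theoretical Analysis

### A.1 The Proof of Lemma 1

Write $u_{ij}=\partial_j\log p_i$. Let $nd(i)$ be the set of non-descendants of $i$, excluding $i$. We first show that

$$\mathbb E[u_{ij}\mid X_{nd(i)}]=0\qquad\text{for all }i,j. \tag{3}$$

Only $j\in pa(i)\cup\{i\}$ needs an argument. The left side equals $\int\partial_jp_i(y\mid w)\,dy$ at $w=X_{pa(i)}$.

The marginal density of $X_{pa(i)}$ is positive, and it is lower semicontinuous by Fatou's lemma. It is therefore bounded away from zero on compact sets. Since $\mathbb E|u_{ij}|<\infty$, it follows that $\int_K\int|\partial_jp_i|\,dy\,dw<\infty$ for every compact $K$.

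Let $j=i$. For almost every $w$, the function $p_i(\cdot\mid w)$ and its derivative are integrable. The function thus vanishes at $\pm\infty$, and its derivative integrates to zero.

Let $j\in pa(i)$. For smooth compactly supported $\varphi$, Fubini's theorem and integration by parts give

$$\int\varphi(w)\int\partial_jp_i(y\mid w)\,dy\,dw=-\iint\partial_j\varphi(w)\,p_i(y\mid w)\,dy\,dw=-\int\partial_j\varphi(w)\,dw=0.$$

This proves (3).

Now $s_j=u_{jj}+\sum_{i\in ch(j)}u_{ij}$. If $i$ precedes $i'$ in a topological ordering, then $u_{ij}$ is a function of $X_{nd(i')}$. By (3), the summands are orthogonal in $L^2(p)$. Taking squared norms proves the lemma. ∎

### A.2 The Proof of Lemma 2

(a) If $l$ is a leaf, then $p_l$ is the only factor that involves $x_l$. So $s_k-u_{lk}$ is a function of $X_{-l}=X_{nd(l)}$. By (3), $Q_{lk}=\mathbb E[u_{lk}^2]=\mathcal P_{lk}$.

(b) We have $s_c=u_{cc}+\sum_{i\in ch(c)}u_{ic}$. If $i\in ch(c)$, then $i\neq j$ by acyclicity, and $j\notin pa(i)$ because $c$ is terminal. So the sum does not involve $x_j$, and

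$$Q_{jc}=\mathbb E[\operatorname{Var}(u_{cc}\mid X_{-j})]=\tau_c-\mathbb E\big[\mathbb E[u_{cc}\mid X_{-j}]^2\big].$$

We integrate by parts in $x_c$, where the boundary terms vanish as in Appendix A.1. This gives

$$\mathbb E[u_{cc}\arctan X_c]=-\mathbb E[(1+X_c^2)^{-1}]\ne0.$$

Since $X_c$ is a coordinate of $X_{-j}$, the variable $\mathbb E[u_{cc}\mid X_{-j}]$ is not almost surely zero. Hence $Q_{jc}<\tau_c$.

Suppose that $Q_{jc}=0$. Then $u_{cc}$ agrees almost surely with a function of $X_{-j}$. Since $p>0$ and $u_{cc}$ is continuous, $u_{cc}$ does not depend on $x_j$. Take two parent configurations $w,w'$ of $c$ that differ only in coordinate $j$. The densities $p_c(\cdot\mid w)$ and $p_c(\cdot\mid w')$ have the same logarithmic derivative, so they are proportional and hence equal. This contradicts the dependence of $p_c$ on its parent $j$. ∎

### A.3 The Proof of Theorem 2, Part 2

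The following lemma gives densities whose noise informations and parent scores can be prescribed in all orderings at once.

**Lemma 3.** *Let $\mathcal E$ be a family of subsets of $\{1,\dots,d\}$, each of size at least two. Fix numbers $I_v>0$ for each node $v$, and $w_{e,v}>0$ for $v\in e\in\mathcal E$. There are densities $p^\delta$, $0<\delta<1$, with the following property.*

*Fix any ordering of the nodes, and let $\mathcal E_v$ consist of the sets in $\mathcal E$ whose last element is $v$. For small $\delta$, $p^\delta$ is the density of a model with $pa(v)=\bigcup_{e\in\mathcal E_v}e\setminus\{v\}$. As $\delta\to0$,*

$$\tau_v\to I_v+\sum_{e\in\mathcal E_v}w_{e,v},\qquad \mathcal P_{vu}\to\sum_{e\in\mathcal E_v,\ e\ni u}w_{e,u}.$$

*Proof.* Let $g_v$ be the density of $\mathcal N(0,1/I_v)$, and let $g=\prod_vg_v$. Choose nonzero smooth even functions $\chi_e:\mathbb R\to[0,1]$ with compact, pairwise disjoint supports. Put

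$$c_e=\prod_{v\in e}\frac12\int\chi_e^2\,g_v,\qquad \lambda_{e,v}=\sqrt{w_{e,v}/c_e},$$

$$q_e(x)=1+\delta\prod_{v\in e}\chi_e(x_v)\sin(\lambda_{e,v}x_v/\delta),\qquad p^\delta=g\prod_{e\in\mathcal E}q_e.$$

Given the ordering, set $p_v=g_v\prod_{e\in\mathcal E_v}q_e$. All sets in $\mathcal E_v$ contain $v$, so disjointness of the supports gives

$$\prod_{e\in\mathcal E_v}q_e=1+\sum_{e\in\mathcal E_v}(q_e-1).$$

Each $q_e-1$ is odd in $x_v$. Hence $p_v$ is a positive smooth conditional density, and $\prod_vp_v=p^\delta$.

For $u\in e$ we have, uniformly in $x$,

$$\partial_u\log q_e=\lambda_{e,u}\,\chi_e(x_u)\cos(\lambda_{e,u}x_u/\delta)\prod_{v\in e\setminus\{u\}}\chi_e(x_v)\sin(\lambda_{e,v}x_v/\delta)+O(\delta).$$

By the Riemann–Lebesgue lemma, the squared $L^2(g)$ norm of the leading term tends to $\lambda_{e,u}^2c_e=w_{e,u}$. For fixed $u$, the leading terms of different sets $e$ have disjoint supports. They are even in $x_u$, so they are also orthogonal in $L^2(g)$ to $g_u'/g_u=-I_ux_u$.

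Finally, $p^\delta/g\to1$ uniformly. This gives square integrability and the stated limits. The limit of $\mathcal P_{vu}$ is positive for every listed parent $u$, so $p_v$ depends on each of them for small $\delta$. ∎

**Choice of parameters.** Let $\kappa>\kappa^*$. Then $\kappa^*$ is finite, so $\alpha<1$. We can write $\kappa^*=\min\{K_1,K_2\}$, where

$$K_1(\alpha,\beta)=\max\Big\{1+\beta^2,\frac1{(1-\alpha^2\beta^2)_+}\Big\},\qquad K_2(\alpha,\beta)=\frac{1+\beta^2}{1-\alpha^4}.$$

In each case below, choose $\bar\alpha\in(\alpha,1)$ and $\bar\beta>\beta$ so close to $\alpha$ and $\beta$ that $T<\kappa$.

*Case 1: $K_1\le K_2$.* Put $T=K_1(\bar\alpha,\bar\beta)$, $a=\bar\beta^2$, $y=0$ and $t=(T-1)/a$. Then $t=\max\{1,\bar\alpha^2T\}$.

*Case 2: $K_2<K_1$.* Here $K_1>1+\beta^2$, so $\alpha^2(1+\beta^2)>1$. Put $T=K_2(\bar\alpha,\bar\beta)$, $a=\bar\alpha^2$, $y=\bar\beta^2$ and $t=\bar\alpha^2T$.

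In both cases,

$$T=1+at+y,\qquad 1\le t\le T,\qquad t/T>\alpha^2 .$$

**The two models.** Fix $M>\beta^2T$ and a small $\eta>0$. Apply Lemma 3 on six nodes, with $I=(1,1,\eta,\eta,1,1)$ and the following weights, listed in increasing order of the node.

| Set | Weights |
|---|---|
| $\{1,2,3\}$ and $\{2,3,4\}$ | $(at,\ M,\ t)$ |
| $\{3,4,5\}$ and $\{4,5,6\}$ | $(t,\ M,\ at)$ |
| $\{1,2\}$, in Case 2 only | $(y,\ \eta)$ |
| $\{5,6\}$, in Case 2 only | $(\eta,\ y)$ |

Consider the ordering $1,\dots,6$, and let $\delta\to0$ and then $\eta\to0$. The noise informations tend to $(1,1,t,t,1+at,T)$, whose largest ratio is $T<\kappa$. The edges and the limits of their squared strengths are as follows.

| Edges | Limit of the squared strength |
|---|---|
| $2\to3,\ 3\to4,\ 4\to5,\ 5\to6$ | at least $M/T>\beta^2$ |
| $3\to5,\ 4\to6$ | at least $t/T>\alpha^2$ |
| $1\to3,\ 2\to4$ | $a$ |
| $1\to2$, in Case 2 only | $y>\beta^2$ |

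The edges $3\to5$ and $4\to6$ are shortcuts. In Case 1, $a>\beta^2$. In Case 2, $a>\alpha^2$, and $1\to3$ and $2\to4$ are shortcuts. All required inequalities are strict in the limit. So for small $\eta$ and $\delta$ the model lies in $\mathcal M(\alpha,\beta,\kappa)$, and its only leaf is $6$.

The sets, the weights and $I$ are invariant under $v\mapsto7-v$. The same computation therefore applies to the ordering $6,\dots,1$. It gives a second model in the class, with the same density $p^\delta$, whose only leaf is $1$. ∎

### A.4 The Proof of Theorem 2, Part 3

Call a random triple *reversible* if its law is unchanged when the first and third coordinates are exchanged.

**Interleaving two triples.** Let $A$ and $C$ be independent reversible triples, each an ANM in the ordering $1,2,3$, with $A$ a chain. Suppose that

- $A_1\to A_2$ and $C_2\to C_3$ have strength at least $\beta$;
- all other edges have strength at least $\alpha$;
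- the six noise informations differ by a factor of at most $\kappa$.

With $M=\max\{1,\beta\}$, define

$$X=(C_1,\ A_1+MC_1,\ A_2,\ C_2+MA_2,\ C_3,\ A_3+MC_3).$$

Then $X$ is an ANM with the same six noises. If $f^A_i$ and $f^C_i$ are the mechanisms of the triples, those of $X$ are

$$f_2=Mx_1,\qquad f_3=f_2^A(x_2-Mx_1),\qquad f_4=Mx_3+f_2^C(x_1),$$

$$f_5=f_3^C(x_1,\,x_4-Mx_3),\qquad f_6=Mx_5+f_3^A(x_3).$$

The edges of the path $1\to2\to\dots\to6$ have strength at least $\beta$. Every other edge is a shortcut, and its strength is $1$ or $M$ times that of an edge of $A$ or $C$. So the model lies in $\mathcal M(\alpha,\beta,\kappa)$, and its only leaf is $6$.

Reversing both triples exchanges $X_1$ with $X_5$ and $X_2$ with $X_6$, and preserves the law of $X$. Relabeling by this permutation gives a second model in the class, with the same density, whose only leaf is $2$. It remains to construct the triples.

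**Linear Gaussian triples.** Let $K=1+\beta^2$. With independent noises, put

$$A_1\sim\mathcal N(0,K),\qquad A_2=\beta A_1+\mathcal N(0,K),\qquad A_3=\tfrac\beta KA_2+\mathcal N(0,1),$$

$$C_1\sim\mathcal N(0,K),\qquad C_2=\tfrac\beta KC_1+\mathcal N(0,1),\qquad C_3=\beta C_2-\tfrac{\beta^2}KC_1+\mathcal N(0,1).$$

The variables $A_1,A_3,C_1,C_3$ all have variance $K$. Also,

$$\operatorname{Cov}(A_1,A_2)=\operatorname{Cov}(A_3,A_2)=\beta K,\qquad \operatorname{Cov}(C_1,C_2)=\operatorname{Cov}(C_3,C_2)=\beta.$$

So both triples are reversible. The noise ratio is $K$, and every edge has strength at least $\min\{\beta,\beta^2\}/K$. For $\alpha$ at most this value, $\alpha^2K<1$ and hence $\kappa^*=K$. This proves the linear Gaussian claim.

**Log-gamma triples.** Let $L_r$ denote the logarithm of a Gamma$(r,1)$ variable. Its density is proportional to $\exp(rz-e^z)$, which is log-concave. Its Fisher information is $\operatorname{Var}(e^{L_r})=r$. For $r,q>0$ and independent noises, set

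$$U=L_r,\qquad W=-U+L_q,\qquad U'=-\log(1+e^W)+L_{r+q}.$$

The density of $(U,W)$ is proportional to $\exp\{(r+q)u+qw-e^u(1+e^w)\}$. Given $W$, the variable $U+\log(1+e^W)$ therefore has the law of $L_{r+q}$. So $U$ and $U'$ are conditionally independent and identically distributed given $W$, and the triple is reversible.

The variable $B=e^W/(1+e^W)$ has the Beta$(q,r)$ law, so

$$\mathbb E[B^2]=\frac{q(q+1)}{(r+q)(r+q+1)}.$$

Given $a,t,\eta>0$, take $r=\eta$ and $q=\eta at$. Then $(U,\sqrt a\,W,U')$ is a reversible ANM chain with noise informations $\eta\,(1,\ t,\ 1+at)$. Its first edge has squared strength $a$. Its second edge has squared strength

$$\frac{\mathbb E[B^2]}a=\frac t{1+at}\cdot\frac{1+\eta at}{1+\eta(1+at)}\ \longrightarrow\ \frac t{1+at}\qquad(\eta\to0).$$

Now let $\beta\le1$ and $\kappa^*<T<\kappa$. Then $\alpha<1$, and

$$\frac1{1-\alpha^2\beta^2}\le\frac1{1-\alpha^2}\le\frac{1+\beta^2}{1-\alpha^4}.$$

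Hence $\kappa^*=K_1$, which gives $T-1>\beta^2$ and $T-1>\alpha^2\beta^2T$.

For the triple $A$, take $a=\beta^2$ and any $t$ with

$$\max\{1,\alpha^2T\}<t<\min\{T,(T-1)/\beta^2\}.$$

The preceding inequalities show that such a $t$ exists. Then $1+at<T$ and $t/(1+at)>\alpha^2$.

For the triple $C$, let $t_0=\max\{1,\beta^2T\}$. We have $t_0\le T<\kappa$ and $(T-1)/t_0>\alpha^2$. Take $t\in(t_0,\kappa)$ so close to $t_0$ that $a=(T-1)/t>\alpha^2$. Then $1+at=T$ and $t/(1+at)>\beta^2$.

Use the same small $\eta$ for both triples. The strength conditions then hold, and all six noise informations lie in $[\eta,\kappa\eta]$. ∎

### A.5 The Proof of Theorem 3, Part 2

Since $\alpha<1$, we can choose $T_1<\dots<T_6$ in $(1+\beta^2,\kappa)$ with $T_1/T_6>\alpha^2$. Fix $M>\beta^2\kappa$. Apply Lemma 3 with $I=(1,1,\eta,\eta,T_5,T_6)$ and the following weights.

| Set | Weights |
|---|---|
| $\{1,2,3\}$ | $(T_1-1,\ M,\ 1)$ |
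| $\{2,3,4\}$ | $(T_2-1,\ M,\ 1)$ |
| $\{3,4,5\}$ | $(T_3,\ M,\ \eta)$ |
| $\{4,5,6\}$ | $(T_4,\ M,\ \eta)$ |

Let $\delta\to0$ and then $\eta\to0$.

In the ordering $1,\dots,6$, the noise informations tend to $(1,1,1,1,T_5,T_6)$. The edges $1\to3$ and $2\to4$ have limiting squared strengths $T_1-1$ and $T_2-1$. The edges $k\to k+1$ with $2\le k\le5$ have limiting squared strength at least $M/\kappa$. All of these exceed $\beta^2$. The remaining edges $3\to5$ and $4\to6$ are shortcuts, with limits $T_3/T_5$ and $T_4/T_6$, both greater than $\alpha^2$. For small $\eta$ and $\delta$ this model lies in $\mathcal M(\alpha,\beta,\kappa)$, and its only leaf is $6$.

In the ordering $6,\dots,1$, the noise information of node $v$ tends to $T_v$. For small $\eta$ and $\delta$ it decreases strictly along the ordering, so (C1) holds. This model has the same density, and its only leaf is $1$. ∎
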